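\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ad}{\mathrm{ad}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\glb}{\mathrm{glb}}

\begin{document}

\title{Local Stability of the Tip-Velocity Observer for Continuum Robots: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strains and velocities along a continuum robot can be estimated by simulating a Cosserat rod whose tip is damped toward the measured tip velocity. The main theorem of Zheng, Han, and Lin states that, for a linear constitutive law, the error of this boundary observer is locally input-to-state stable in $H^1$. Their argument imports a Lyapunov matrix from the theory of geometrically exact beams and differentiates the nonlinear error equation in time. We give a short, self-contained proof that does neither. One pointwise identity shows that the linear part of the equation is strictly dissipative, in a weighted energy, along the rod and at both of its ends. The nonlinearity can then be treated as an $H^1$ forcing term and bounded by the product inequality in $H^1$. We assume Lipschitz inertia and stiffness matrices and, as in the original theorem, take the existence of an $H^1$ solution as given. The conclusion is also stronger: if the initial error, the robot state, the internal actuation, and the global-frame distributed load are small in $H^1$, then the error decays exponentially to zero.
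\end{abstract}

\section{Introduction}
A continuum robot deforms along its whole length, while its sensors usually sit at a few points. The unmeasured part of its state must therefore be inferred from a model. A standard choice is the Cosserat rod, a system of nonlinear partial differential equations (PDEs) for the strain and the velocity.

Zheng, Han, and Lin \cite{ZHL} proposed a \textit{boundary observer} for this model, driven by the velocity of the tip. Their main result \cite[Theorem~1]{ZHL} is that the estimation error is locally input-to-state stable (ISS) in $H^1$, with the robot state and two distributed wrenches regarded as inputs. Later work has added tip pose measurements \cite{ZMCL}, base wrench measurements together with a study of convergence rates for a linear approximation \cite{ZB1}, and interior measurements \cite{ZB2}. We know of no other proof of the nonlinear $H^1$ theorem.

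The proof in \cite{ZHL} has two layers. The first is Rodriguez's stabilization theorem for geometrically exact beams \cite{Rod}, which extends \cite{RL} and uses the method of \cite{BC}. It supplies a matrix $P$ and a Lyapunov functional made of the $P$-weighted energies of the error and of its time derivative. The second layer is a perturbation argument. Four groups of nonlinear terms are estimated, and then so are their time derivatives. The functional is compared with the $H^1$ norm through the nonlinear equation, and an ISS Lyapunov theorem finishes the proof.

Much of this work is caused by the time derivative. Differentiating in time is natural because it preserves the boundary conditions. However, it brings in the acceleration of the robot, which the hypotheses of the theorem do not bound (Remark~\ref{rem:acceleration}). This raises a question. \textit{Can the theorem be proved by estimating the nonlinearity only in space, at one instant at a time?}

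In this work, we show that it can. The main step is an $H^1$ estimate for the linear part of the error equation under an arbitrary $H^1$ forcing term, which need not satisfy any boundary condition. The boundary terms created by such a forcing are absorbed by a weighted energy that is strictly dissipated at the base as well as at the tip. The resulting proof has three advantages.
\begin{enumerate}
\item It is self-contained. The matrix $P$ is explicit and is verified by one identity. No stabilization theorem, semigroup theory, or ISS Lyapunov theorem is invoked.
\item It uses a single quadratic form, whose equivalence to the squared $H^1$ norm is a linear fact, and a single estimate of the nonlinearity. No nonlinear term is differentiated in time.
\item Under the smallness hypotheses of \cite{ZHL}, it gives exponential convergence to zero, where the ISS inequality gives convergence to a neighborhood of zero.
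\end{enumerate}
As in \cite{ZHL}, the result is local, concerns the linear constitutive law, and is an estimate for solutions that are assumed to exist. The inertia and stiffness are taken to be Lipschitz.

The individual tools are known. Our $P$ is the energy matrix plus a weighted off-diagonal block, which is the form used in \cite{Rod}. Multipliers of this kind are standard for port-Hamiltonian systems \cite{Aug,MM}, and exponential weights are standard for hyperbolic systems \cite{CAB,BC}. Strict boundary dissipation is the usual way to absorb boundary disturbances; see, e.g., \cite{Hay}. Measuring regularity by the norm of the generator and regularizing by time averages are classical devices, and comparing two rotations through their quotient is customary in attitude estimation \cite{MHP}. Our contribution is to combine them so that the time-differentiated nonlinear system is never needed.

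Section~\ref{sec:model} recalls the model and lists the assumptions. Section~\ref{sec:observer} recalls the observer and states the theorem, and Section~\ref{sec:conclusion} concludes. The Appendix contains the entire proof.

\section{Modeling and Problem Formulation}
\label{sec:model}

\subsection{Notations and Preliminaries}
For $w\in\mathbb{R}^3$, let $w^\wedge$ be the skew-symmetric matrix of the map $x\mapsto w\times x$. For $\eta=(w,v)\in\mathbb{R}^3\times\mathbb{R}^3$ and any $R\in\mathbb{R}^{3\times3}$, put
\begin{align*}
\ad_\eta=\begin{bmatrix}w^\wedge&0\\ v^\wedge&w^\wedge\end{bmatrix},\qquad
\T_R=\begin{bmatrix}R&0\\0&R\end{bmatrix}.
\end{align*}
Both are linear in their subscripts. A vector $z\in\mathbb{R}^{12}$ is split as $z=(z_1,z_2)$ with $z_1,z_2\in\mathbb{R}^6$.

The spaces $L^2$ and $H^1$ refer to the arc parameter $s\in[0,\ell]$, and $z(t)$ means $z(\cdot,t)$. A prime stands for $\partial_s$ and a dot for $\partial_t$. We will use the product inequality
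\begin{align}\label{eq:product}
\|ab\|_{H^1}\le C\|a\|_{H^1}\|b\|_{H^1},
\end{align}
which follows from the Leibniz rule and the embedding $H^1\subset C^0[0,\ell]$.

\subsection{The Cosserat Rod Model}
Let $\xi(s,t),\eta(s,t)\in\mathbb{R}^6$ be the strain and the velocity in the local frames. The elastic wrench is $\phi=K(\xi-\xi_o)$, where $K(s)$ is the stiffness and $\xi_o(s)$ the reference strain. With inertia $J(s)$, the model of \cite{ZHL} reads
\begin{align}\label{eq:rod}
\left\{\begin{aligned}
\partial_t\xi&=\partial_s\eta+\ad_\xi\eta,\\
J\partial_t\eta&=\partial_s(\phi+\phi_\loc)-\ad_\xi^T(\phi+\phi_\loc)\\
&\quad+\ad_\eta^TJ\eta+\psi_\loc+\T_R^T\psi_\glb,\\
\partial_sR&=Ru^\wedge,
\end{aligned}\right.
\end{align}
where $u\in\mathbb{R}^3$ is the angular part of $\xi$ and $R\in SO(3)$ is the orientation of the cross-section. The inputs are the internal actuation $\phi_\loc$ and the distributed loads $\psi_\loc$ and $\psi_\glb$, given in the local and global frames, respectively. At the two ends,
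\begin{align}\label{eq:rodBC}
\eta(0,t)=\eta_-(t),\qquad(\phi+\phi_\loc)(\ell,t)=\Psi_+(t).
\end{align}

\subsection{The Estimation Problem}
The inputs, the boundary data $\eta_-$ and $\Psi_+$, and the base orientation $R(0,t)$ are known, and $\eta(\ell,t)$ is measured. The state to be estimated is $y=(\phi,\eta)$. Following \cite{ZHL}, we write $d=(\phi_\loc,\psi_\glb)$ and
\begin{align*}
\|d\|_H^2=\|d\|_{H^1}^2+\|\partial_td\|_{L^2}^2 .
\end{align*}

\begin{assumption}\label{as:coefficients}
The matrices $J(s)$ and $K(s)$ are symmetric, positive definite, and Lipschitz on $[0,\ell]$, and $\xi_o\in L^\infty$.
\end{assumption}

\begin{remark}
The regularity of the coefficients is left implicit in \cite{ZHL}. The $H^1$ stabilization result on which that paper relies \cite[Theorem~2.4 and Remark~2]{Rod} asks for $C^2$ inertia and flexibility matrices, a $C^2$ diagonalization of the system, and a $C^1$ reference strain. Assumption~\ref{as:coefficients} is weaker.
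\end{remark}

\section{The Boundary Observer and Its Stability}
\label{sec:observer}

The observer of \cite{ZHL} solves \eqref{eq:rod}, with the same inputs, for unknowns $\hat\xi$, $\hat\eta$, $\hat R$ and $\hat\phi=K(\hat\xi-\xi_o)$. Its boundary conditions are
\begin{gather*}
\hat\eta(0,t)=\eta_-(t),\qquad\hat R(0,t)=R(0,t),\\
(\hat\phi+\phi_\loc)(\ell,t)=\Psi_+(t)-\Gamma(\hat\eta-\eta)(\ell,t),
\end{gather*}
where $\Gamma\in\mathbb{R}^{6\times6}$ is the gain. A tilde denotes an estimate minus the true value, so that $\tilde y=\hat y-y$ and $\tilde R=\hat R-R$.

To write the equation for $\tilde y$, set $\Lambda=\mathrm{diag}(K^{-1},J)$ and
\begin{align*}
S=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad
\bar B=\begin{bmatrix}0&-\ad_{\xi_o}\\ \ad_{\xi_o}^T&0\end{bmatrix}.
\end{align*}
Then $S=S^T=S^{-1}$ and $\bar B^T=-\bar B$. The linear part of \eqref{eq:rod} is
\begin{align}\label{eq:A}
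\A z=\Lambda^{-1}(Sz'-\bar Bz),
\end{align}
and its quadratic part is $\Lambda^{-1}N(y,y)$, where $N$ is the bilinear map
\begin{align*}
N(x,z)=\begin{bmatrix}\ad_{K^{-1}x_1}z_2\\ \ad_{x_2}^TJz_2-\ad_{K^{-1}x_1}^Tz_1\end{bmatrix}.
\end{align*}
The boundary conditions of the error define the closed subspace
\begin{align*}
X=\{z\in H^1:\ z_2(0)=0,\ z_1(\ell)=-\Gamma z_2(\ell)\}
\end{align*}
of $H^1$. The difference between the observer and the rod is then governed by
\begin{align}\label{eq:error}
\partial_t\tilde y=\A\tilde y+f,\qquad\tilde y(t)\in X,
\end{align}
where
\begin{align}\label{eq:f}
\begin{split}
\Lambda f&=N(\tilde y,\tilde y)+N(y,\tilde y)+N(\tilde y,y)\\
&\quad+\begin{bmatrix}0\\-\ad_{K^{-1}\tilde\phi}^T\phi_\loc+\T_{\tilde R}^T\psi_\glb\end{bmatrix}.
\end{split}
\end{align}
This is the error system of \cite{ZHL}, in which $f$ is written as $F+G+H$.\footnote{Two transposes that appear in the derivation in \cite{ZHL} are omitted in its displayed error system. Our proof uses only the bilinearity of these terms, so it covers both readings.}

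As in \cite{ZHL}, we consider solutions with $y,\tilde y\in C^0([0,T];H^1)$. The data $d:[0,T]\to H^1$ and $R(0,\cdot)$ are measurable, and \eqref{eq:error} holds in $L^2$ after integration in time. The time $T>0$ is arbitrary and no constant below depends on it, so the estimates hold for all $t\ge0$ when the solution is global and the hypotheses hold for all $t\ge0$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:coefficients} hold and let $\Gamma$ be positive definite. There are constants $k_0,k,b,\lambda>0$, depending only on $\ell,J,K,\xi_o,\Gamma$, with the following property. If a solution of \eqref{eq:error}--\eqref{eq:f} satisfies $\|\tilde y(0)\|_{H^1}<k_0$, and if $\|y(t)\|_{H^1}<k$ and $\|d(t)\|_{H^1}<k$ on $[0,T]$, then
\begin{align}\label{eq:decay}
\|\tilde y(t)\|_{H^1}\le b\|\tilde y(0)\|_{H^1}e^{-\lambda t},\qquad0\le t\le T.
\end{align}
\end{theorem}

\begin{proof}
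See the Appendix.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{ZHL}. That theorem asserts the existence of positive constants for which $\|\tilde y(0)\|_{H^1}<k_0$, $\|y(t)\|_{H^1}<k_1$, and $\|d(t)\|_H<k_2$ imply
\begin{align*}
\|\tilde y(t)\|_{H^1}&\le b\|\tilde y(0)\|_{H^1}e^{-\lambda t}+\kappa_1\sup_{0\le\tau\le t}\|y(\tau)\|_{H^1}\\
&\quad+\kappa_2\sup_{0\le\tau\le t}\|d(\tau)\|_H .
\end{align*}
Since $\|d\|_{H^1}\le\|d\|_H$, this follows from \eqref{eq:decay} with $k_1=k_2=k$ and any $\kappa_1,\kappa_2>0$.

\begin{remark}\label{rem:acceleration}
To estimate $\partial_tG$, the proof in \cite{ZHL} bounds $\|\partial_ty\|_{L^2}$ by a multiple of $\|y\|_{H^1}$. This is valid for small motions of an unforced rod, but it can fail for \eqref{eq:rod}, where $\psi_\loc$ is unrestricted. For example, take $\xi_o=(0,0,0,1,0,0)$, $d=0$, and, for $\delta>0$ and $\omega\ge1$,
\begin{align*}
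\eta=\delta s\sin(\omega t)\,\xi_o,\qquad
\xi=\Big(1+\frac{\delta}{\omega}(1-\cos\omega t)\Big)\xi_o .
\end{align*}
The first equation of \eqref{eq:rod} holds. Let the second one define $\psi_\loc$, and let \eqref{eq:rodBC} define the boundary data. Then $\|y\|_{H^1}\le C\delta$ uniformly in $\omega$, while $\partial_t\eta(s,0)=\delta\omega s\xi_o$ is unbounded as $\omega\to\infty$. Our proof does not involve $\partial_ty$, so the theorem of \cite{ZHL} holds as stated, with no extra hypothesis on $\psi_\loc$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We derived the local stability of the tip-velocity observer from one multiplier identity, one forced linear estimate, and the product inequality in $H^1$. For $H^1$ solutions with small initial error, small state $y$, and small input $d$, the error converges exponentially to zero, however fast $y$ and $d$ vary in time. The argument does not address the large domain of attraction seen in the simulations of \cite{ZHL}, nor viscoelastic or nonlinear constitutive laws.

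\section*{Appendix}
\setcounter{subsection}{0}

Throughout, Assumption~\ref{as:coefficients} holds and $\Gamma$ is positive definite. All constants depend only on $\ell,J,K,\xi_o,\Gamma$, and $C$ may change from line to line.

\subsection{Strict Dissipation at Both Boundaries}
Let
\begin{align*}
P=\Lambda+m\Lambda S\Lambda,\qquad m(s)=\varepsilon e^{\mu s},
\end{align*}
and write $\langle x,z\rangle_P=\int_0^\ell x^TPz\,ds$, $\|z\|_P^2=\langle z,z\rangle_P$, and
\begin{align*}
[z]^2=\|z\|_P^2+|z(0)|^2+|z(\ell)|^2 .
\end{align*}

\begin{lemma}\label{lem:dissipation}
There are $\mu,\varepsilon,c>0$ such that $P\ge\Lambda/2$ and, for all $z\in X$ and $f\in H^1$,
\begin{align}
\langle z,\A z\rangle_P&\le-c[z]^2,\label{eq:dissipation}\\
|\langle f,\A z\rangle_P|&\le C\|f\|_{H^1}[z].\label{eq:parts}
\end{align}
Moreover, $\|\A z\|_P$ and $\|z\|_{H^1}$ are equivalent norms on $X$.
\end{lemma}

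\begin{proof}
Since $S^2=I$,
\begin{align}\label{eq:PA}
P\A z=(S+m\Lambda)z'-(I+m\Lambda S)\bar Bz .
\end{align}
The matrix $S+m\Lambda$ is symmetric and $z^T\bar Bz=0$. Hence, almost everywhere,
\begin{align}\label{eq:identity}
\begin{split}
2z^TP\A z&=\big(z^T(S+m\Lambda)z\big)'\\
&\quad-m\,z^T(\mu\Lambda+\Lambda'+2\Lambda S\bar B)z .
\end{split}
\end{align}
Fix $\mu>0$ so large that $x^T(\mu\Lambda+\Lambda'+2\Lambda S\bar B)x\ge|x|^2$ for all $x\in\mathbb{R}^{12}$ and almost all $s$. For $z\in X$, the quantity $z^TSz=2z_2^Tz_1$ vanishes at $s=0$. At $s=\ell$ it equals $-2z_2^T\Gamma z_2\le-2\gamma|z(\ell)|^2$ for some $\gamma>0$, because $z_1=-\Gamma z_2$ there. Fix $\varepsilon$ so small that $P\ge\Lambda/2$ and $m(\ell)\Lambda(\ell)\le\gamma I$. Integrating \eqref{eq:identity} gives
\begin{align*}
2\langle z,\A z\rangle_P\le-\gamma|z(\ell)|^2-\varepsilon\,(z^T\Lambda z)(0)-\varepsilon\|z\|_{L^2}^2,
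\end{align*}
which proves \eqref{eq:dissipation}.

For \eqref{eq:parts}, multiply \eqref{eq:PA} by $f^T$ and integrate the first term by parts, noting that $S+m\Lambda$ is Lipschitz.

Finally, \eqref{eq:dissipation} and the Cauchy--Schwarz inequality give $c\|z\|_P\le\|\A z\|_P$. Since $z'=S(\Lambda\A z+\bar Bz)$, we get $\|z\|_{H^1}\le C\|\A z\|_P$. The reverse bound is immediate from \eqref{eq:A}.
\end{proof}

\subsection{Input-to-State Stability of the Linear Part}
In the next lemma, $f$ is arbitrary. It need not satisfy a boundary condition or have a time derivative.

\begin{lemma}\label{lem:linear}
There are $b\ge1$ and $\lambda>0$ such that, if $z\in C^0([0,T];X)$ solves $\dot z=\A z+f$ with $f\in L^2(0,T;H^1)$, then for $0\le t\le T$,
\begin{align}\label{eq:linear}
\begin{split}
e^{4\lambda t}\|z(t)\|_{H^1}^2&\le b^2\|z(0)\|_{H^1}^2\\
&\quad+b^2\int_0^te^{4\lambda\tau}\|f(\tau)\|_{H^1}^2\,d\tau .
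\end{split}
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $z\in C^1([0,T];X)$, and let $\V=\|\A z\|_P^2$. We have $\A z=\dot z-f$ and $\dot z\in X$. Applying Lemma~\ref{lem:dissipation} to $\dot z$, then Young's inequality, and then $\V\le2\|\dot z\|_P^2+2\|f\|_P^2$, we find
\begin{align*}
\dot\V&=2\langle\dot z-f,\A\dot z\rangle_P\\
&\le-2c[\dot z]^2+C\|f\|_{H^1}[\dot z]\\
&\le-c\|\dot z\|_P^2+C\|f\|_{H^1}^2\\
&\le-\tfrac c2\V+C\|f\|_{H^1}^2 .
\end{align*}
Put $\lambda=c/8$, multiply by $e^{4\lambda t}$, and integrate. The norm equivalence in Lemma~\ref{lem:dissipation} yields \eqref{eq:linear}.

In general, let $z_h(t)=h^{-1}\int_t^{t+h}z(\tau)\,d\tau$ and define $f_h$ likewise. Then $z_h\in C^1([0,T-h];X)$ and $\dot z_h=\A z_h+f_h$, so \eqref{eq:linear} holds for $z_h$ and $f_h$. For $t<T$, we have $z_h\to z$ in $C^0([0,t];H^1)$ and $f_h\to f$ in $L^2(0,t;H^1)$ as $h\downarrow0$. This proves \eqref{eq:linear} for $t<T$, and by continuity for $t=T$.
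\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Consider a time at which $\|\tilde y\|_{H^1}$, $\|y\|_{H^1}$, and $\|d\|_{H^1}$ are all at most $k$, where $k\le1$ will be chosen below. Since $u^\wedge$ is skew-symmetric,
\begin{align*}
(\hat RR^T)'=\hat R\,\tilde u^\wedge R^T,\qquad(\hat RR^T)(0)=I .
\end{align*}
Rotations are bounded and $\tilde u$ is part of $K^{-1}\tilde\phi$, so $\|\hat RR^T-I\|_{H^1}\le C\|\tilde y\|_{L^2}$. Also $\|R\|_{H^1}\le C$, because $R'=Ru^\wedge$ and $\|y\|_{H^1}\le1$. Applying \eqref{eq:product} to $\tilde R=(\hat RR^T-I)R$ gives $\|\tilde R\|_{H^1}\le C\|\tilde y\|_{H^1}$.

By \eqref{eq:f}, each term of $f$ is the product of a Lipschitz coefficient, an entry of $\tilde y$, $y$, or $d$, and an entry of $\tilde y$ or $\tilde R$. Therefore \eqref{eq:product} gives
\begin{align}\label{eq:nonlinear}
\|f\|_{H^1}\le Lk\|\tilde y\|_{H^1},
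\end{align}
with $L$ independent of $k\le1$.

Take $b$ and $\lambda$ from Lemma~\ref{lem:linear}. Fix $k\in(0,1]$ with $(bLk)^2\le2\lambda$, and put $k_0=k/b\le k$. Let $t_*$ be the first time at which $\|\tilde y\|_{H^1}=k$, or $t_*=T$ if there is none. On $[0,t_*]$, \eqref{eq:linear} and \eqref{eq:nonlinear} show that $U(t)=e^{4\lambda t}\|\tilde y(t)\|_{H^1}^2$ satisfies
\begin{align*}
U(t)\le b^2U(0)+2\lambda\int_0^tU(\tau)\,d\tau .
\end{align*}
Gr\"onwall's inequality gives $U(t)\le b^2U(0)e^{2\lambda t}$, which is \eqref{eq:decay} on $[0,t_*]$. In particular, $\|\tilde y(t_*)\|_{H^1}<bk_0=k$. Hence the level $k$ is never reached, and $t_*=T$.
\end{proof}

\begin{thebibliography}{12}

\bibitem{ZHL}
T.~Zheng, Q.~Han, and H.~Lin, ``Full state estimation of continuum robots from tip velocities: A Cosserat-theoretic boundary observer,'' \emph{IEEE Transactions on Automatic Control}, 2025, arXiv:2303.06130.

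\bibitem{ZMCL}
T.~Zheng, C.~McFarland, M.~Coad, and H.~Lin, ``Estimating infinite-dimensional continuum robot states from the tip,'' arXiv:2311.01517, 2023.

\bibitem{ZB1}
T.~Zheng and J.~Burgner-Kahrs, ``Estimating dynamic soft continuum robot states from boundaries,'' arXiv:2505.04491, 2025.

\bibitem{ZB2}
T.~Zheng and J.~Burgner-Kahrs, ``A unified dissipative observer framework for dynamic state estimation of soft continuum robots,'' arXiv:2612.32856, 2026.

\bibitem{Rod}
C.~Rodriguez, ``Networks of geometrically exact beams: Well-posedness and stabilization,'' \emph{Mathematical Control and Related Fields}, vol.~12, no.~1, pp.~49--80, 2022, arXiv:2009.07183.

\bibitem{RL}
C.~Rodriguez and G.~Leugering, ``Boundary feedback stabilization for the intrinsic geometrically exact beam model,'' \emph{SIAM Journal on Control and Optimization}, vol.~58, 2020, arXiv:1912.02543.

\bibitem{BC}
G.~Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.

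\bibitem{Aug}
B.~Augner, ``Well-posedness and stability of linear port-Hamiltonian systems with nonlinear boundary feedback,'' arXiv:1506.02921, 2015.

\bibitem{MM}
L.~A. Mora and K.~Morris, ``Exponential decay rate of linear port-Hamiltonian systems: A multiplier approach,'' \emph{IEEE Transactions on Automatic Control}, vol.~69, 2024.

\bibitem{CAB}
J.-M. Coron, B.~d'Andr\'ea-Novel, and G.~Bastin, ``A strict Lyapunov function for boundary control of hyperbolic systems of conservation laws,'' \emph{IEEE Transactions on Automatic Control}, vol.~52, no.~1, pp.~2--11, 2007.

\bibitem{Hay}
A.~Hayat, ``Global exponential stability and input-to-state stability of semilinear hyperbolic systems for the $L^2$ norm,'' arXiv:2011.12682, 2020.

\bibitem{MHP}
R.~Mahony, T.~Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~5, pp.~1203--1218, 2008.

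\end{thebibliography}

\end{document}
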